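\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}

\begin{document}
\title{The best constant in the comparison of ordered pivotal sampling and multinomial sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We compute the smallest worst-case variance ratio between pivotal sampling in a fixed order and multinomial sampling, over all inclusion probabilities in $(0,1)$, for every sample size $n$ and population size $N>n$. It depends only on $n/N$, equals $1$ when $n/N\le 1/2$, and jumps at every rational point of $[1/2,1)$. For $N=2n-1$, the size of the clustered population behind the known comparison, it increases with $n$ to $1/\sqrt2$, and no other tournament fixed in advance does better.
\end{abstract}

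\section{Introduction}

\noindent Pivotal sampling \citep{DT} selects $n$ units among $N$, with prescribed inclusion probabilities, through a series of duels. When the units enter in a fixed order, it induces the same design as Deville's systematic sampling \citep{C12} and as Chromy's method \citep{C19}. \citet{CR} proved that this design is never less efficient than multinomial sampling. In other words $\lambda_2\le1$, where $\lambda_2$ is the largest ratio of the two variances over all variables of interest. Their argument reduces the comparison to a first stage of sampling among $2n-1$ clusters. They computed $\lambda_2$ for this stage over grids of probabilities, and the smallest values they report are $0.625$ for $n=3$ and $0.666$ for $n=5$.

\noindent This raises three questions: a) how small can $\lambda_2$ be for given $n$ and $N$; b) what is the minimum for $2n-1$ clusters, and what is its limit; c) can another arrangement of the duels do better? We settle a) and b) for a fixed order and probabilities in $(0,1)$. The minimum is a function $\Lambda$ of the sampling fraction, given by one scalar equation when this fraction exceeds $1/2$. For $N=2n-1$, it equals $\cos\theta/\sqrt{1+\cos^2\theta}$, where $\theta$ is the smallest positive root of $\cos n\theta+\cos^2\theta=0$. The best reduction of the first-stage variance that can be guaranteed on $2n-1$ clusters therefore decreases to $1-1/\sqrt2\approx29\%$. For tournaments fixed in advance, the answer to c) is negative when $N\ge2n-1$, and an example shows that it can be positive for smaller $N$. Our bounds do not cover random or adaptive orders.

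\noindent The criterion $\lambda_2$ is due to \citet{G84,G90}. The only general lower bound that we know of is the trace bound $\lambda_2\ge(N-n)/(N-1)$, which holds for all fixed-size designs without replacement; see \citet{WL} for a recent statement. It gives $1/2$ for $N=2n-1$. For ordered pivotal sampling, \citet[Theorem 6.1]{C12} implies that $\lambda_2=1$ when the probabilities are equal and $n$ divides $N$, and the two-stage decomposition of \citet{CR} gives $\lambda_2=1$ whenever a cluster has two units. The difficult range is $N<2n$. There we invert the covariance matrix, and reduce the matrix inequality to scalar constraints on a tree. These constraints are similar in spirit to the labellings used by \citet{LM} for spectral radii of hypergraphs. Section \ref{sec:not} defines $\Lambda$, and Section \ref{sec:alg} describes the algorithms. The theorems are proved in Section \ref{sec:comp} and illustrated in Section \ref{sec:num}.

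\section{Notations} \label{sec:not}

\noindent The units of $U=\{1,\ldots,N\}$ have inclusion probabilities $\pi=(\pi_1,\ldots,\pi_N)$. Throughout, $0<\pi_k<1$ and $n=\sum_k\pi_k$ is an integer. We write $f=n/N$ and $m=N-n$. For a design of fixed size $n$ with membership indicators $I_k$, the Horvitz-Thompson estimator of $t_y=\sum_k y_k$ is $\hat t_y=\sum_k I_ky_k/\pi_k$. Multinomial sampling makes $n$ independent draws with probabilities $\pi_k/n$, and its estimator has variance $V(\hat t_y^{ms})=\sum_k\pi_k(y_k/\pi_k-t_y/n)^2$. We put
\begin{equation}\label{eq:l2}
\lambda_2=\max_{y:\,V(\hat t_y^{ms})>0}\frac{V(\hat t_y)}{V(\hat t_y^{ms})}
=\max_{z\ne0}\frac{V(\sum_k z_kI_k)}{\sum_k\pi_kz_k^2}.
\end{equation}
The two maxima agree because adding a constant to $z$ leaves the last numerator unchanged.

\noindent To a trial value $\lambda\in(0,1)$ we associate
\[
h=\frac{\lambda}{1+\lambda},\qquad q=1-2h,\qquad K=\frac1\lambda-1=\frac qh .
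\]
Let $\psi(e)=1/e-1/(1-e)$, and for $0\le w\le h$ let
\begin{equation}\label{eq:c}
c(w)=w+K\,\frac{w(1-w)}{1-2w}=\frac12+\frac1{4h}\left\{\frac q{1-2w}-(1-2w)\right\}.
\end{equation}
The function $c$ increases from $c(0)=0$ to $c(h)=1$. For $w>0$ it satisfies $c(w)\ge w/\lambda$ and $\psi(w)=K/\{c(w)-w\}$. Define two increasing homeomorphisms of $\mathbb R$ by
\[
G(x)=\frac{qx}{1-x+qx}\ \text{ on }[0,1],\qquad G(x+1)=G(x)+1,\qquad T_\lambda(x)=G(x)+\frac1\lambda .
\]
From (\ref{eq:c}), we have for $w,w'\in[0,h]$
\begin{equation}\label{eq:pair}
c(w)+c(w')=1\iff(1-2w)(1-2w')=q\iff \frac{w'}h=1-G\Big(\frac wh\Big).
\end{equation}

\noindent We set $\Lambda(f)=1$ for $f\le1/2$. For $f>1/2$, we define $\Lambda(f)$ as the root $\lambda\in(0,1)$ of
\begin{equation}\label{eq:root}
T_\lambda^{m}(0)=n,
\end{equation}
where $T_\lambda^m$ is the $m$th iterate. The left-hand side is continuous and strictly decreasing in $\lambda$, and tends to infinity as $\lambda\to0$. For $\lambda=1/\sqrt2$ we have $T_\lambda(\lambda)=\lambda+1$, so that $T_\lambda^m(0)<m+1\le n$. Hence the root exists, is unique, and is smaller than $1/\sqrt2$. It depends only on $f$, since (\ref{eq:root}) implies $T_\lambda^{jm}(0)=jn$ for all $j\ge1$. Writing two fractions with a common $m$ shows that $\Lambda$ is strictly decreasing on the rationals of $[1/2,1)$.

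\section{Sampling Algorithms} \label{sec:alg}

\noindent A tournament is a rooted binary tree, fixed in advance, whose leaves are the units \citep{S01}. Algorithm \ref{alg} describes the resulting design. Ordered pivotal sampling is the case where unit $1$ meets unit $2$, the survivor meets unit $3$, and so on. In this case, we call a unit cross-border if it enters in a selection duel.

\begin{algorithm}[htb!]
\begin{itemize}
\item Unit $k$ starts from its leaf with mass $x_k=\pi_k$. At each internal node $v$, the units coming from the two children meet, with masses $x'$ and $x''$.
\item If $x'+x''\le1$ (rejection duel), the survivor is drawn with probabilities proportional to $(x',x'')$ and gets the mass $x_v=x'+x''$. The other unit is discarded.
\item If $x'+x''>1$ (selection duel), the survivor is drawn with probabilities proportional to $(1-x',1-x'')$ and gets the mass $x_v=x'+x''-1$. The other unit is selected.
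\item A survivor of mass $1$ is selected, and its subtree is removed from the tournament.
\end{itemize}
\caption{Pivotal sampling along a tournament} \label{alg}
\end{algorithm}

\noindent The masses $x_v$ are not random. We say that the design is irreducible if $x_v=1$ only at the root. Any design splits into independent irreducible blocks, which are ordered designs if the original one is. By (\ref{eq:l2}), its $\lambda_2$ is the largest $\lambda_2$ of its blocks.

\noindent Consider an irreducible design. Colour the $n-1$ selection duels black, and colour the rejection duels and the leaves white. A \emph{group} is a maximal connected set of nodes of one colour, and a \emph{link} is an edge between two groups. The groups and the links form a tree. If there are $B$ black groups, there are $n-1+2B$ links, because a black group of $r$ duels has $r+2$ links. Therefore
\begin{equation}\label{eq:count}
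\text{the number of white groups is } n+B\le 2n-1 .
\end{equation}

\noindent Let $H=\{\xi\in\mathbb R^N:\sum_k\xi_k=0\}$. For $\xi\in H$, let $s_v$ be the sum of the $\xi_k$ over the leaves of the subtree rooted at $v$. If the link $j$ joins $v$ to its parent, put $(e_j,\eta_j)=(x_v,s_v)$ when $v$ is black, and $(e_j,\eta_j)=(1-x_v,-s_v)$ when $v$ is white. Write $j\sim g$ if $j$ touches the group $g$. Since $x$ is additive in rejection duels and $1-x$ is additive in selection duels, every group $g$ satisfies
\begin{equation}\label{eq:sum}
\sum_{j\sim g}e_j+\sum_{k\in g}\pi_k=1,\qquad \sum_{j\sim g}\eta_j+\sum_{k\in g}\xi_k=0 .
\end{equation}
Here $k$ runs over the units in $g$, and a black group has none. For example, the ordered design with $\pi=(5,5,4,5,5)/8$ has two black groups. The first is linked to the groups of units $1,2,3$ with $e=(3,3,2)/8$, and the second to those of units $3,4,5$ with $e=(2,3,3)/8$.

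\begin{prop}\label{prop:form}
For an irreducible design and $\lambda\in(0,1)$, we have $\lambda_2\le\lambda$ if and only if
\begin{equation}\label{eq:F}
F(\xi)=\sum_j\psi(e_j)\,\eta_j^2-K\sum_k\frac{\xi_k^2}{\pi_k}
\end{equation}
is nonnegative on $H$. If in addition $F$ vanishes at some nonzero $\xi\in H$, then $\lambda_2=\lambda$. If a white group contains two units, and in particular if $N\ge2n$, then $\lambda_2\ge1$.
\end{prop}

\noindent The proof uses the usual factorization of a Markov process on a tree. The form $Q$ below is, up to its sign, the Hessian of a Bethe entropy of the kind studied by \citet{V13}.

\begin{proof}
Let $J_v$ indicate that the unit leaving $v$ is eventually selected. Then $J_v-x_v=s_v$ for $\xi=I-\pi$. For a duel $v$ with children $v'$ and $v''$, let $Z_v$ indicate that the unit from $v'$ survives. The $Z_v$ are independent. We have $J_{v'}=Z_vJ_v$ in a rejection duel and $1-J_{v'}=Z_v(1-J_v)$ in a selection duel, and likewise for $v''$ with $1-Z_v$. Hence $J_v$ depends only on the $Z_u$ with $u$ strictly above $v$.

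For a rejection duel, the variable
\[
\varepsilon_v=J_v\,(Z_v-x'/x_v)=s_{v'}-(x'/x_v)\,s_v
\]
is centred, with variance $x'x''/x_v$. Viewed as a linear form in $\xi$, it satisfies
\begin{equation}\label{eq:innov}
\frac{\varepsilon_v^2}{V(\varepsilon_v)}=\frac{s_{v'}^2}{x'}+\frac{s_{v''}^2}{x''}-\frac{s_v^2}{x_v}.
\end{equation}
For a selection duel, we replace $(J,x,s)$ by $(1-J,1-x,-s)$. The $\varepsilon_v$ are uncorrelated, since $Z_v$ is independent of $(J_v,\varepsilon_u)$ when $v\neq u$ is not above $u$. These $N-1$ linear forms are thus coordinates on $H$.

Let $A:\mathbb R^{N-1}\to H$ map the standardized coordinates to $\xi$, let $Q(\xi)=\|A^{-1}\xi\|^2$, and let $D=\mathrm{diag}(\pi)$. The covariance matrix of $I$ is $AA^\top$, so that
\[
\lambda_2=\|D^{-1/2}A\|^2=\max_{\xi\in H\setminus\{0\}}\frac{\sum_k\xi_k^2/\pi_k}{Q(\xi)} .
\]
The form $Q$ is the sum of the terms (\ref{eq:innov}). An edge between two duels of the same colour contributes nothing, and a link between two duels contributes $\psi(e_j)\eta_j^2$. The edge above a leaf $k$ contributes $\xi_k^2/\pi_k$, plus $\psi(e_j)\eta_j^2$ if it is a link. Hence $F=Q-\lambda^{-1}\sum_k\xi_k^2/\pi_k$, which gives the first two claims.

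If two units lie in the same white group, give them the values $1$ and $-1$, and take $\xi=0$ elsewhere. All the $\eta_j$ vanish, so $F(\xi)<0$ for every $\lambda<1$. By (\ref{eq:count}), two such units exist when $N\ge2n$.
\end{proof}

\section{Optimal Comparison of the Sampling Algorithms} \label{sec:comp}

\noindent The next lemma is the main step. It replaces the positivity of a quadratic form on one black group by a linear inequality.

\begin{lem}\label{lem}
Let $\lambda\le1/\sqrt2$ and $d\ge2$. For $j=1,\ldots,d$, let $0<w_j\le h$ and $0<e_j<c(w_j)$, with $\sum_je_j=1$, and put $\Phi_j=\psi(e_j)-K/\{c(w_j)-e_j\}$. Assume that $\sum_j\Phi_j\eta_j^2\ge0$ whenever $\sum_j\eta_j=0$. Then either $\sum_jw_j>1$, or $w_j=e_j$ for all $j$.
\end{lem}

\begin{proof}
We first drop the index, and write $c=c(w)$ and $\tau=w/(1-w)\in(0,1)$. Subtracting $\psi(w)-K/(c-w)=0$ from $\Phi$ gives
\[
\Phi=\frac{w-e}{w}\left\{\frac1e+\frac{\tau}{1-e}+\frac{1-\tau}{c-e}\right\}.
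\]
So $\Phi$ has the sign of $w-e$. As $w/\lambda\le c\le1$, the term in braces is at least $1/e+1/(1-e)$, and it is at most $1/e+1/(w/\lambda-e)$ when $e<w$. Therefore
\begin{equation}\label{eq:two}
\frac1\Phi\ge e+\frac{(1-\lambda)e^2}{w-e}\ \text{ if }e<w,\qquad
-\frac1\Phi\le\frac{we(1-e)}{e-w}\ \text{ if }e>w .
\end{equation}

Suppose that the conclusion fails. Then $e_1>w_1$, say, and $\sum_{j>1}(w_j-e_j)\le e_1-w_1$. Since $\Phi_1<0$ and $\Phi_1+\Phi_j\ge0$, we have $\Phi_j>0$ for all $j>1$. Taking $\eta_j=1/\Phi_j$ for $j>1$ in the assumption yields $\sum_{j>1}1/\Phi_j\le-1/\Phi_1$. By (\ref{eq:two}) and the Cauchy-Schwarz inequality,
\[
1-e_1+\frac{(1-\lambda)(1-e_1)^2}{e_1-w_1}\le\sum_{j>1}\frac1{\Phi_j}\le\frac{w_1e_1(1-e_1)}{e_1-w_1}.
\]
Hence $\ell(e_1)\le0$, where $\ell(e)=e-w_1+(1-\lambda)(1-e)-w_1e$. But $\ell$ is affine, with $\ell(1)=1-2w_1>0$ and
\[
\ell(w_1)=(1-\lambda)(1-w_1)-w_1^2\ge(1-\lambda)(1-h)-h^2=\frac{1-2\lambda^2}{(1+\lambda)^2}\ge0 .
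\]
Since $w_1<e_1<1$, this is a contradiction.
\end{proof}

\noindent When each white group contains exactly one unit, we identify the group with this unit. We then say that weights $w_j\in(0,h]$ on the links are \emph{admissible} if $\sum_{j\sim k}c(w_j)=1$ for every unit $k$.

\begin{prop}\label{prop:scalar}
Consider an irreducible design in which each white group contains exactly one unit, and let $\lambda\le1/\sqrt2$.
\begin{enumerate}
\item If $\lambda_2\le\lambda$, there are admissible weights such that, for each black group $g$, either $\sum_{j\sim g}w_j>1$, or $w_j=e_j$ for all $j\sim g$. In both cases $\sum_{j\sim g}w_j\ge1$.
\item If the $e_j$ are admissible weights, then $\lambda_2=\lambda$.
\end{enumerate}
\end{prop}

\begin{proof}
By (\ref{eq:sum}), $\xi_k=-\sum_{j\sim k}\eta_j$. The map $\xi\mapsto\eta$ is thus injective. Its image is the whole space of vectors with zero sum around each black group, since this space has dimension $n-1+B=N-1$. We regard $F$ as a form on this space.

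For the first part, we cut the tree of groups at a unit $k$. This writes $F=\sum_{j\sim k}F_j-K(\sum_{j\sim k}\eta_j)^2/\pi_k$, where $F_j$ involves only the branch containing $j$. The variables of different branches can be chosen independently. Setting the other branches to zero shows that $F_j\ge K\eta_j^2/\pi_k$. Hence $\mu_j=\inf\{F_j:\eta_j=1\}$ is positive and finite, and $F_j\ge\mu_j\eta_j^2$. Taking $\eta_j=1/\mu_j$ and minimizing in each branch, we deduce from $F\ge0$ that $\sum_{j\sim k}K/\mu_j\le\pi_k$. Choose $p_j\ge K/\mu_j$ with $\sum_{j\sim k}p_j=\pi_k$. Each branch then carries the nonnegative form $F_j-K\eta_j^2/p_j$.

We repeat this inside the branches until all units have been cut. Each black group $g$ is left with the nonnegative form $\sum_{j\sim g}\{\psi(e_j)-K/p_j\}\eta_j^2$. By (\ref{eq:sum}), $\sum_{j\sim k}(e_j+p_j)=1$ for each $k$. The equations $c(w_j)=e_j+p_j$ therefore define admissible weights, and Lemma \ref{lem} applies to each black group.

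For the second part, the numbers $p_j=c(e_j)-e_j=K/\psi(e_j)$ add up to $\pi_k$ around each unit $k$. Then $F\ge0$ by the Cauchy-Schwarz inequality, with equality when $\eta_j/p_j$ is constant around each unit. Such vectors form a space of dimension $N$, and the black groups impose only $B<N$ constraints. We conclude by Proposition \ref{prop:form}.
\end{proof}

\begin{theo}\label{th:main}
Let $1\le n<N$. For ordered pivotal sampling, the minimum of $\lambda_2$ over all $\pi\in(0,1)^N$ with sum $n$ is $\Lambda(n/N)$. If $N<2n$ and $n$ and $N$ are coprime, it is attained by a unique $\pi$, in which the first unit, the last unit and the cross-border units all have probability $1/\{1+\Lambda(n/N)\}$.
\end{theo}

\begin{proof}
If $f\le1/2$, some block has a sampling fraction at most $1/2$, so $\lambda_2\ge1$ by Proposition \ref{prop:form}. The inequality $\lambda_2\le1$ for every ordered design is Theorem 1 of \citet{CR}. We now assume $f>1/2$.

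\emph{Irreducible designs.} Suppose that $\lambda_2\le\Lambda(f)$, and take $\lambda=\lambda_2$. Every duel of an ordered design has a leaf as a child, so every white group contains a unit. By Proposition \ref{prop:form} it contains only one, and $B=m$ by (\ref{eq:count}). The black groups correspond to $m$ runs of consecutive cross-border units, whose lengths $r_1,\ldots,r_m$ add up to $n-1$. Two successive runs are separated by a single unit, which has two links. All other units have one link.

Take the weights of Proposition \ref{prop:scalar}. The link of a unit with one link has weight $h$. Let $a_i$ and $b_i$ be the weights of the links from run $i$ to the units just before and just after it. Then
\begin{equation}\label{eq:chain}
a_1=b_m=h,\qquad a_i+b_i+r_ih\ge1,\qquad c(b_i)+c(a_{i+1})=1\quad(i<m).
\end{equation}
Put $R_i=r_1+\cdots+r_i$ and $X_i=R_i+b_i/h$, with $R_0=X_0=0$. By (\ref{eq:pair}),
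\begin{equation}\label{eq:GX}
G(X_{i-1})=R_{i-1}+1-a_i/h ,\qquad i=1,\ldots,m.
\end{equation}
Since $1/h-1=1/\lambda$, the inequality in (\ref{eq:chain}) reads $X_i\ge T_\lambda(X_{i-1})$. Hence $n=X_m\ge T_\lambda^m(0)$, that is, $\lambda\ge\Lambda(f)$. This proves the lower bound.

It also shows that $\lambda=\Lambda(f)$ and that $X_i=T_\lambda^i(0)$ for all $i$. As $0<b_i\le h$, these values determine the $r_i$, $b_i$ and $a_i$. Equality holds in (\ref{eq:chain}), so $e_j=w_j$ for all links, and $\pi$ is determined by (\ref{eq:sum}).

\emph{Reducible designs.} Some block has a sampling fraction $f'\le f$, so that $\lambda_2\ge\Lambda(f')\ge\Lambda(f)$. If $n$ and $N$ are coprime, then $f'<f$ and the last inequality is strict.

\emph{Attainment.} Assume that $n$ and $N$ are coprime, and put $\lambda=\Lambda(f)$ and $X_i=T_\lambda^i(0)$. If $i$ is the least positive index with $X_i$ an integer, then $i$ divides $m$ and $n=(m/i)X_i$, which forces $i=m$. Put $R_0=0$ and, for $i\ge1$, $R_i=\lceil X_i\rceil-1$, $r_i=R_i-R_{i-1}$ and $b_i=h(X_i-R_i)$. Define $a_i$ by (\ref{eq:GX}). Then $a_i,b_i\in(0,h]$, we have $r_i\ge1$ because $1/\lambda>1$, and (\ref{eq:chain}) holds with equality. Take
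\begin{equation}\label{eq:opt}
\pi=\big(1-h,\ [1-h]_{r_1},\ 1-b_1-a_2,\ [1-h]_{r_2},\ \ldots,\ 1-b_{m-1}-a_m,\ [1-h]_{r_m},\ 1-h\big),
\end{equation}
where $[x]_r$ stands for $r$ copies of $x$. The survivor enters run $i$ with mass $1-a_i$, loses $h$ in each duel, and leaves with mass $b_i$. So $\pi$ has $N$ entries with sum $n$, the design is irreducible, and its $e_j$ are admissible. Proposition \ref{prop:scalar} gives $\lambda_2=\Lambda(f)$. If $n$ and $N$ are not coprime, we concatenate copies of the vector obtained for the reduced fraction.
\end{proof}

\noindent Simple random sampling has $\lambda_2=(N-n)/(N-1)$, which is close to $1-f$. The best finite population correction available with a fixed order behaves quite differently.

\begin{theo}\label{th:shape}
The function $\Lambda$ has the following properties, all fractions being rational.
\begin{enumerate}
\item For $1/2<f<1$,
\[
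\frac{1-f}{\sqrt{f^2+(1-f)^2}}<\Lambda(f)\le\frac{1-f}{f}.
\]
\item For each integer $r\ge1$, $\Lambda\{r/(r+1)\}=1/r$, while $\Lambda(f)\to1/\sqrt{r^2+1}$ as $f\downarrow r/(r+1)$.
\item For every $f\in[1/2,1)$, $\lim_{f'\downarrow f}\Lambda(f')<\Lambda(f)$.
\end{enumerate}
\end{theo}

\noindent The second part shows that both bounds in the first part are sharp. The third is an instance of the locking of rotation numbers, which is well known for circle maps with a break \citep{KV}. We give a direct proof.

\begin{proof}
On $[0,1]$, the function $x-G(x)$ has minimum $0$, at $x=0$, and maximum $(1-\sqrt q)/(1+\sqrt q)$, at $x=1/(1+\sqrt q)$. The range of $T_\lambda(x)-x$ is thus $[\sqrt{\lambda^{-2}-1},\lambda^{-1}]$, and its value at $0$ is $\lambda^{-1}$. For $\lambda=\Lambda(f)$, summing the $m$ steps in (\ref{eq:root}) gives $m\sqrt{\lambda^{-2}-1}<n\le m/\lambda$. This is the first part.

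For $r\ge2$ we have $T_{1/r}(0)=r$, so $\Lambda\{r/(r+1)\}=1/r$; for $r=1$ this holds by definition. Let $f>r/(r+1)$ and $\lambda=\Lambda(f)$, so that $n\ge rm+1$ and $\lambda<1/r$. If we had $\lambda\ge1/\sqrt{r^2+1}$, some $x\in[0,1)$ would satisfy $T_\lambda(x)=x+r$, and then $T_\lambda^m(0)\le x+rm<n$. Hence $\lambda<1/\sqrt{r^2+1}$, and the limit follows from the first part.

It remains to prove the third part for $f>1/2$. Take $n$ and $N$ coprime, $\lambda=\Lambda(f)$ and $X_i=T_\lambda^i(0)$. We have seen that $X_1,\ldots,X_{m-1}$ are not integers, so $G$ is differentiable at these points. The map $\sigma=-G$ is an involution, because (\ref{eq:pair}) is symmetric in $w$ and $w'$. As $T_\lambda=1/\lambda-\sigma$, we get $\sigma\circ T_\lambda=T_\lambda^{-1}\circ\sigma$, whence $\sigma(X_i)=T_\lambda^{-i}(0)=X_{m-i}-n$. Differentiating $\sigma\circ\sigma$ gives $G'(X_i)G'(X_{m-i})=1$ for $0<i<m$. The right derivative of $T_\lambda^m$ at $0$ is therefore $G'(0+)=q<1$.

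Consequently $T_\lambda^m(x)<x+n$ for some $x\in(0,1)$. By continuity, the same inequality holds for some $\lambda'<\lambda$. For any $f'=n'/(n'+m')>f$, we obtain $T_{\lambda'}^{mm'}(0)<x+nm'<n'm$, and so $\Lambda(f')<\lambda'$.
\end{proof}

\noindent We now turn to $N=2n-1$. For this size, the minimum solves a simple trigonometric equation and is valid for all tournaments.

\begin{theo}\label{th:clust}
For $n\ge2$, let $\theta$ be the smallest positive root of $\cos n\theta+\cos^2\theta=0$, and let
\[
\Lambda_n=\frac{\cos\theta}{\sqrt{1+\cos^2\theta}} .
\]
For any tournament fixed in advance and any $\pi\in(0,1)^N$ with sum $n$, we have $\lambda_2\ge1$ if $N\ge2n$, and $\lambda_2\ge\Lambda_n$ if $N=2n-1$. The second bound is attained by an ordered design. Hence $\Lambda_n=\Lambda\{n/(2n-1)\}$, and $\Lambda_n$ increases to $1/\sqrt2$.
\end{theo}

\begin{proof}
If $N\ge2n$, or if $N=2n-1$ and the design is reducible, some block has a sampling fraction at most $1/2$, and $\lambda_2\ge1$. We may thus restrict attention to irreducible designs with $N=2n-1$. Take $\lambda=\Lambda_n$.

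\emph{The optimal order.} The function $\cos n\theta+\cos^2\theta$ is positive at $0$ and negative when $n\theta/2$ is a right angle. At its first root, $n\theta/2$ and $\theta$ are therefore acute, and $0<\lambda<1/\sqrt2$. We have $h=\sqrt q\cos\theta$. For $0\le i\le n$, put $u_i=\cos\{(i-n/2)\theta\}>0$ and
\[
\beta_i=h-\sqrt q\,\sin\theta\,\tan\{(i-n/2)\theta\},\qquad b_i=\frac{1-\beta_i}2 .
\]
Clearly $\beta_i+\beta_{n-i}=2h$. For $i<n$ we have $\beta_i=\sqrt q\,u_{i+1}/u_i$, so that $\beta_i\beta_{n-1-i}=q$. The equation for $\theta$ gives $\sin\theta\tan(n\theta/2)=\sqrt{1+\cos^2\theta}$, whence $\beta_0=h+\sqrt{q+h^2}=1$. It follows that $0=b_0<b_1<\cdots<b_{n-1}=h$. With $\gamma_i=c(b_i)$ for $i<n$, we get from (\ref{eq:pair})
\begin{equation}\label{eq:sym}
b_i+b_{n-i}=1-h,\qquad b_1=1-2h,\qquad \gamma_i+\gamma_{n-1-i}=1 .
\end{equation}
So (\ref{eq:chain}) holds with equality for $m=n-1$, $r_i=1$ and $a_i=b_{n-i}$. The ordered design (\ref{eq:opt}) then has $\lambda_2=\lambda$.

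\emph{Two inequalities.} The increments $d_i=b_{i+1}-b_i$, $0\le i<n$, are a positive multiple of $\int_i^{i+1}\cos^{-2}\{(s-n/2)\theta\}\,ds$. They form a convex and symmetric sequence. By (\ref{eq:c}), $\gamma_i=1-(\beta_i+\beta_{i+1})/(4h)$, so the increments $\gamma_{i+1}-\gamma_i=(d_i+d_{i+1})/(2h)$ are convex and symmetric too. In such a sequence, the sum over a window of given length is a convex and symmetric function of the position of the window. It is thus largest at the first position. Applying this to the increments of $\gamma$ and to $(d_1,\ldots,d_{n-2})$, we obtain for $i,l\ge0$
\begin{align}
\gamma_i+\gamma_l&\ge\gamma_{i+l}&&\text{if }i+l\le n-1,\label{eq:sub1}\\
b_{i+1}+b_{l+1}-b_1&\ge b_{i+l+1}&&\text{if }i+l\le n-2.\label{eq:sub2}
\end{align}

\emph{The lower bound.} Consider a design with $\lambda_2\le\lambda$. By Proposition \ref{prop:form} and (\ref{eq:count}), each white group contains exactly one unit, and there are $n-1$ black groups with three links each. Take the weights of Proposition \ref{prop:scalar}, and root the tree of groups at any unit. We show by induction that a link leading down from a unit to a branch with $i$ black groups has weight at least $b_i$.

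Let $w$ be the weight of the upper link of a black group. Let $w'$ and $w''$ be the weights of its lower links, which lead to units with $i$ and $l$ black groups below them. Admissibility, the induction hypothesis and (\ref{eq:sub1}) give $c(w')\le1-\gamma_i$, which also holds when $i=0$. By (\ref{eq:sym}), this means $w'\le b_{n-1-i}=1-h-b_{i+1}$. Similarly $w''\le1-h-b_{l+1}$. Using (\ref{eq:sub2}), we get
\[
w\ge1-w'-w''\ge b_{i+1}+b_{l+1}-b_1\ge b_{i+l+1},
\]
which completes the induction.

At the root $k$, (\ref{eq:sub1}) now gives $\sum_{j\sim k}c(w_j)\ge\gamma_{n-1}=1$. If the weights around some black group had a sum larger than $1$, the strict inequality would propagate to the root and contradict admissibility. Hence $w_j=e_j$ for all links, and $\lambda_2=\lambda$ by the second part of Proposition \ref{prop:scalar}. So no design has $\lambda_2<\Lambda_n$. The last claims follow from Theorems \ref{th:main} and \ref{th:shape}, since $n/(2n-1)$ decreases to $1/2$.
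\end{proof}

\noindent These results also limit how far the Hansen-Hurwitz variance estimator $v_{HH}$ can be deflated. For $n\ge2$, \citet{CR} show that $E(v_{HH})=\{nV(\hat t_y^{ms})-V(\hat t_y)\}/(n-1)$. A multiple $\rho\,v_{HH}$ is thus conservative for all $y$ if and only if $\rho\ge(n-1)\lambda_2/(n-\lambda_2)$. By Theorem \ref{th:main}, the smallest such factor among ordered designs with given $n$ and $N$ is exactly $(n-1)\Lambda(f)/\{n-\Lambda(f)\}$.

\section{Numerical illustration} \label{sec:num}

\noindent The table below compares the constants of Theorem \ref{th:clust} with the grid minima reported by \citet{CR}. The trace bound is $1/2$ in every column.
\begin{center}
\begin{tabular}{lcccccc}
\hline
$n$ & $2$ & $3$ & $4$ & $5$ & $10$ & $\infty$\\
\hline
$\Lambda_n$ & $1/2$ & $3/5$ & $0.640$ & $0.661$ & $0.693$ & $0.707$\\
Grid minimum & & $0.625$ & & $0.666$ & & \\
\hline
\end{tabular}
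\end{center}

\noindent The optimal probabilities are unequal in general. For $n=3$ and $N=5$, the optimal vector is $(5,5,4,5,5)/8$, which does not lie on their grid. For $n=5$ and $N=8$, equation (\ref{eq:root}) gives $\Lambda=1/(2\sqrt2-1)\approx0.547$, against $3/7$ for simple random sampling. Units $3$ and $6$ then have probability $0.561$, and the others have probability $0.646$.

\noindent Finally, we show that a tournament can beat every order when $N<2n-1$. Take $n=6$ and $N=9$, so that $\Lambda(f)=1/2$. For $\lambda$ near $1/2$, that is, $h$ near $1/3$, let $\pi_1=\cdots=\pi_8=1-h$ and $\pi_9=8h-2$. Units $1$ to $4$ meet in pairs and the two survivors meet, and units $5$ to $8$ do the same. The survivor of the first four meets unit $9$ before the final duel. The terms of the first eight units cancel in (\ref{eq:F}), since $\psi(h)=K/(1-h)$. Numbering the links between duels suitably, we are left with
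\[
F=\psi(1-2h)\sum_{j=1}^4\eta_j^2+\psi(4h-1)(\eta_5^2+\eta_6^2)+\Big\{\psi(3-8h)-\frac K{8h-2}\Big\}(\eta_5+\eta_6)^2 .
\]
At $\lambda=1/2$ the three coefficients are $3/2$, $3/2$ and $0$. The form therefore remains nonnegative for $\lambda$ slightly below $1/2$, and then $\lambda_2<1/2$. We have not determined the minimum over all tournaments for general $N<2n-1$.

\end{document}
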